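# Many-sample detection limits for outlying groups under the dimensionality hypothesis for large covariance matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how small a departure from the dimensionality hypothesis can be detected when it is confined to a few of $q$ groups. The $p\times p$ covariance matrices of the other groups are well conditioned and span an unknown space of fixed dimension in a non-degenerate way.

For Gaussian samples of size $n$, with $p/n\to c<1$ and $\log q/\log\log p\to\infty$, the exact threshold in Stein's loss for one outlier is $p\Psi_c^{-1}(p^{-2}\log q)$, where $\Psi_c$ is explicit. This has order $\sqrt{\log q}$ when $\log q=o(p^2)$, whereas the existing test needs order $\sqrt q$. If also $q\le p^2$, we obtain the exact threshold for $q^{1-\beta}$ outliers, $1/2<\beta\le1$.

For any aspect ratio, and independent components with bounded eighth moments, we also consider one outlier at squared Frobenius distance of order $p$. The condition $q=o(p^2)$ for detecting it can be weakened to $\log q=o(p^2)$, and no further.

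## 1. Introduction

A test on covariance matrices is judged by its size and by the smallest departure from the null that it detects. When the dimension $p$ is comparable to the sample size $n$, both are well studied for one or two populations. Known results cover

- (a) the identity hypothesis, whose minimax separation in squared Frobenius norm has order $p/n$ [2], and for which Frobenius tests are locally optimal [7];
- (b) the likelihood ratio test, whose corrected null limit is derived in [1];
- (c) two covariance matrices that differ in a few entries [3].

Less is known when the number $q$ of populations grows. Tests are available for

- (I) the equality of $\Sigma_1,\dots,\Sigma_q$, in [5, 12];
- (II) their proportionality, in [12];
- (III) the *dimensionality hypothesis*, that their linear span has a given dimension, introduced by Mei, Wang and Yao [13].

The power analysis in [13] concerns an alternative under which all but $K$ groups satisfy (III). Let $\Sigma_{\perp,j}$ be the part of $\Sigma_j$ orthogonal to the span of the majority. Theorem 2.7 of [13] gives consistency when
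$$q=o(p^2)\qquad\text{and}\qquad \sum_j\|\Sigma_{\perp,j}\|_F^2\gg\sqrt q. \tag{1.1}$$
Both of its examples have a single outlier, a needle in a haystack. No lower bound is given there, and we know of none for this problem. It is therefore natural to ask how small the needle, and how large the haystack, can be.

Our contributions are as follows. Throughout, the majority is well conditioned and has a non-degenerate span of fixed dimension, and the outliers have bounded norm.

1. For Gaussian data with $p/n\to c<1$ and $\log q/\log\log p\to\infty$, we find the detection threshold in Stein's loss for a fixed number of outliers, including its constant. There is no upper limit on $q$. The lower bound holds when the null matrices are known, and the test attaining it does not know their span.
2. If also $q\le p^2$, the same test attains the exact threshold for $K=q^{1-\beta+o(1)}$, $1/2<\beta\le1$.
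3. For any $c\in(0,\infty)$ and non-Gaussian data with bounded eighth moments, every outlier with $\|\Sigma_\perp\|_F^2$ of order $p$ is detectable if and only if $\log q=o(p^2)$. The order $\sqrt q$ in (1.1) cannot be improved when $K\ge\sqrt q$.

Several ingredients come from earlier work. The dependence on $\beta$, the counting statistic and the truncated second moment argument are those of Ingster [8] and Donoho and Jin [6] for sparse normal means. Lemma 2.2 is the classical Wishart–beta identity; see Uhlig [17]. Large deviations of Wishart determinants are studied in [14], and moderate deviations of likelihood ratio statistics in [9]. Bias reduction by Taylor expansion with independent subsamples is used in [10]. What we add is a family of outliers that is least favourable for every span and every $q$, together with tests that lose nothing to first order by estimating the span.

Section 2 states the results. The proofs are in Appendices A–F.

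## 2. Main Results

### 2.1. Basic settings and assumptions

For each $i\in[q]=\{1,\dots,q\}$ we observe $n$ independent copies of $x_i=\Sigma_i^{1/2}z_i\in\mathbb R^p$. The groups are independent. Limits are taken as $p\to\infty$, with $n$, $q$ and $K$ depending on $p$. We write $\|\cdot\|$, $\|\cdot\|_F$ and $|\cdot|$ for the operator, Frobenius and Euclidean norms. Each theorem names the assumptions that it uses.

**Assumption 1.** $p/n\to c\in(0,\infty)$, $q\to\infty$ and $1\le K=o(q)$.

**Assumption 2.** Each $z_i$ has i.i.d. entries with mean zero and variance one, whose eighth moment is bounded uniformly in $i$ and $p$.

**Assumption 3.** $z_i\sim\mathcal N(0,I)$ for all $i$, and $c<1$.

**Assumption 4.** $\log q/\log\log p\to\infty$.

Fix $d\ge1$, $\kappa\ge1$ and $\eta>0$. Let $G=(\operatorname{tr}(\Sigma_i\Sigma_j)/p)_{i,j\le q}$ be the population Gram matrix, and $\lambda_d(G)$ its $d$th largest eigenvalue. The null set $\Theta_0$, assumed nonempty, consists of the tuples with
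$$\kappa^{-1}I\preceq\Sigma_i\preceq\kappa I,\qquad \dim\operatorname{span}\{\Sigma_i\}=d,\qquad \lambda_d(G)\ge\eta q. \tag{2.1}$$

**Remark 1.** The last condition amounts to bounding away from zero the average principal minor $M_p^{(d)}$ of [13]. Some such condition is necessary. Let $d=2$, $\Sigma_i=I+(-1)^itA$ for $i<q$, and $\Sigma_q\notin\operatorname{span}\{I,A\}$. The distance of $\Sigma_q$ from the span of the majority does not depend on $t\ne0$. Yet as $t\to0$ the law of the data converges in total variation to a law with a two-dimensional span.

### 2.2. The distance from the span of the majority

For positive definite $\Sigma$ and $B$, Stein's loss is
$$D(\Sigma,B)=\operatorname{tr}(B^{-1}\Sigma)-\log\det(B^{-1}\Sigma)-p,$$
which is twice the Gaussian Kullback–Leibler divergence. Given $\Sigma^\circ=(\Sigma_i^\circ)\in\Theta_0$ with span $\mathcal H_0$, put
$$\delta(\Sigma)=\inf\{D(\Sigma,B):B\in\mathcal H_0,\ B\succ0\}.$$
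Let $\Sigma_\perp$ be the part of $\Sigma$ that is Frobenius-orthogonal to $\mathcal H_0$.

Fix $\bar\kappa\ge2\kappa\max(1,1/c)$. The alternative $\Theta_1(\Sigma^\circ;K,\rho)$ consists of the tuples that differ from $\Sigma^\circ$ in at most $K$ places and satisfy
$$0\prec\Sigma_j\preceq\bar\kappa I,\qquad \sum_j\delta(\Sigma_j)\ge\rho. \tag{2.2}$$
Its *Frobenius version* has $\|\Sigma_{\perp,j}\|_F^2$ in place of $\delta(\Sigma_j)$. Constants $C$ depend only on the fixed parameters above.

**Lemma 2.1.** *If $0\prec\Sigma\preceq\bar\kappa I$, then $\|\Sigma_\perp\|\le C$ and $\|\Sigma_\perp\|_F^2\le C\delta(\Sigma)$.*

The proof is in Appendix B.

We call $\rho$ *undetectable* if, for every sequence $\Sigma^\circ\in\Theta_0$,
$$\inf_\varphi\Big\{\mathbb E_{\Sigma^\circ}\varphi+\sup_{\Theta_1(\Sigma^\circ;K,\rho)}\mathbb E(1-\varphi)\Big\}\to1.$$
The tests $\varphi$ here may depend on $\Sigma^\circ$. A test *detects* $\rho$ if its size tends to zero uniformly on $\Theta_0$ and its power tends to one uniformly on $\bigcup_{\Sigma^\circ\in\Theta_0}\Theta_1(\Sigma^\circ;K,\rho)$.

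### 2.3. The lower bound

Let $c<1$. The function $h(u)=1+(u-1)\log(1-1/u)$ decreases on $[1,\infty)$ from $h(1)=1$. Define
$$\Psi_c(\gamma)=\frac12\int_1^{1/c}\{\gamma+h(1/c)-h(u)\}_+\,du,\qquad r=p\,\Psi_c^{-1}\Big(\frac{\log q}{p^2}\Big). \tag{2.3}$$
The function $\Psi_c$ is convex and strictly increasing on $[0,\infty)$, with $\Psi_c(0)=0$. It is affine beyond $\gamma_c=1-h(1/c)$. As $\gamma\to0$,
$$\Psi_c(\gamma)\sim\frac{\gamma^2}{2\sigma^2},\qquad \sigma^2=-2h'(1/c)=-2\log(1-c)-2c.$$
Hence $r\ge C^{-1}(\sqrt{\log q}+p^{-1}\log q)$, and
$$r\sim\sigma\sqrt{2\log q}\qquad\text{if }\log q=o(p^2).$$
Also put $b(\beta)=\sqrt{\beta-1/2}$ for $1/2<\beta\le3/4$, and $b(\beta)=1-\sqrt{1-\beta}$ for $3/4\le\beta\le1$.

Let $P_m$ be the law of a $p\times p$ Wishart matrix with $m$ degrees of freedom and scale $I$, divided by $m$. The lower bound rests on the fact that an outlying group can look exactly like a regular group with fewer observations.

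**Lemma 2.2.** *For integers $p\le m\le n$, let $O_m$ consist of the first $m$ columns of a uniformly distributed $p\times n$ matrix with orthonormal rows. Put $J_m=(n/m)O_mO_m^T$. If $W\sim P_n$ is independent of $J_m$, then $J_m^{1/2}WJ_m^{1/2}\sim P_m$.*

*Proof.* For a standard Gaussian $p\times n$ matrix $Z$, the matrix $O=(ZZ^T)^{-1/2}Z$ is uniform and independent of $W=ZZ^T/n$. In this coupling, $W^{1/2}J_mW^{1/2}$ is the sample covariance matrix of the first $m$ columns of $Z$. It has the same eigenvalues as $J_m^{1/2}WJ_m^{1/2}$, and both matrices have orthogonally invariant laws. ∎

**Theorem 2.3.** *Suppose that Assumptions 1 and 3 hold, and fix $\varepsilon\in(0,1)$.*

*(a) If $K$ is fixed, then $\rho=(1-\varepsilon)Kr$ is undetectable.*

*(b) If $\log q=o(p^2)$ and $K=q^{1-\beta+o(1)}$ with $1/2<\beta\le1$, then $\rho=(1-\varepsilon)b(\beta)Kr$ is undetectable.*

The proof is in Appendix C.

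**Remark 2.** The least favourable outlier changes form at $\log q=\Psi_c(\gamma_c)p^2$. Below this point it is $J_m$, with $m$ decreasing from $n$ to $p$ as $q$ grows. Above it, $m$ stays at $p$ and the remaining distance is carried by one exponentially small eigenvalue.

### 2.4. The test statistic and its asymptotic properties

Put $s_0=\lceil\log p\rceil$ and $n_0=\lfloor n/\log^2p\rfloor$. From each group set aside $s_0+2$ disjoint batches of size $n_0$, with sample covariance matrices $S_i^{(-1)},S_i^{(0)},\dots,S_i^{(s_0)}$. Let $S_i$ be the sample covariance matrix of the remaining $n'\sim n$ observations.

*Step 1: candidate matrices.* Let $\widetilde G$ have zero diagonal and off-diagonal entries $\operatorname{tr}(S_i^{(-1)}S_j^{(-1)})/p$. Let $u_1,\dots,u_d$ be orthonormal eigenvectors for its $d$ largest eigenvalues, and let $U$ be their span. With $R_0=2\kappa/\sqrt\eta$, define
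$$\mathcal W_0=\Big\{w=q^{-1/2}p^{-4}\sum_lk_lu_l:\ k\in\mathbb Z^d,\ |w|\le R_0q^{-1/2}\Big\}.$$
Each $\widehat B_s(w)=\sum_iw_iS_i^{(s)}$, $s\ge0$, estimates $B(w)=\sum_iw_i\Sigma_i$. Keep the set $\mathcal W=\{w\in\mathcal W_0:\widehat B_0(w)\succeq I/(2\kappa)\}$.

*Step 2: bias correction.* The squared Frobenius error of $\widehat B_0(w)$ can be far larger than $r$ when $q$ is small compared with $p$. We therefore put $A=\widehat B_0(w)^{-1}$ and $E_s=I-A\widehat B_s(w)$, and estimate $D(S_j,B(w))$ by
$$\widehat D_j(w)=D(S_j,\widehat B_0(w))+\sum_{k=1}^{s_0}\operatorname{tr}\{E_1\cdots E_k(AS_j-I/k)\}. \tag{2.4}$$
Let $\mu(m)$ be the mean of $D(W,I)$ for $W\sim P_m$. Set
$$T_j=\min_{w\in\mathcal W}\widehat D_j(w)-\mu(n'),$$
with $\min\emptyset=\infty$.

*Step 3: counting.* The unobserved variables $Y_j=D(S_j,\Sigma_j)-\mu(n')$ are i.i.d., and their tail function $\pi(y)=\mathbb P(Y_j>y)$ is free of parameters. Put $\ell=\log(pq)$ and $\omega=\ell^4q^{-1/2}+\ell p^{-2}$. Define $y_k$ by $\pi(y_k)=e^{-k}$, and let $N_k=\#\{j:T_j>y_k+\omega\}$. We reject the null if
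$$N_k>qe^{-k}+(qe^{-k})^{1/2}\log q\quad\text{for some integer }1\le k\le2\log q. \tag{2.5}$$
The procedure uses $d$, $\kappa$ and $\eta$, but not $K$ or $\mathcal H_0$.

**Theorem 2.4.** *Under Assumptions 1, 3 and 4, $\mathbb P(T_j\le Y_j+\omega\text{ for all }j)\to1$ uniformly on $\Theta_0$. Consequently, the size of the test (2.5) tends to zero.*

The proof is in Appendix D.

### 2.5. The analysis of power

**Theorem 2.5.** *Suppose that Assumptions 1, 3 and 4 hold, and fix $\varepsilon>0$.*

*(a) The test (2.5) detects $\rho=(1+\varepsilon)Kr$.*

*(b) Let $\log q=o(p^2)$ and $K=q^{1-\beta+o(1)}$ with $1/2<\beta\le1$. If $\beta\ge3/4$ or $q\le p^2$, the test detects $\rho=(1+\varepsilon)b(\beta)Kr$.*

The proof is in Appendix E. Under these conditions the constants in Theorem 2.3 are exact. We do not prove a matching upper bound when $\beta<3/4$ and $q>p^2$.

**Example 1** ($n=2p$, $K=1$). Here $\sigma^2=2\log2-1$, $\gamma_c=\log2$ and $\int_1^2h=1/2$. Thus
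$$\Psi_{1/2}(\gamma)=\tfrac14+\tfrac12(\gamma-\log2)\qquad\text{for }\gamma\ge\log2.$$
A Gaussian outlier with $\delta\ge p\log2$ can be detected among $\exp\{(1/4-\varepsilon)p^2\}$ groups. Among $\exp\{(1/4+\varepsilon)p^2\}$ groups this separation is undetectable. Neither conclusion depends on $d$ or on the span.

### 2.6. Comparison with the dimensionality test in [13]

We now use the Frobenius distance of [13] and allow any aspect ratio.

**Theorem 2.6.** *Suppose that Assumption 1 holds, and consider the Frobenius version of (2.2).*

*(a) Let the data be Gaussian. There is a constant $a>0$ such that $\rho=a\min(\sqrt{\log q},p)$ is undetectable with $K=1$. If $K\ge\sqrt q$, every $\rho=o(\sqrt q)$ is undetectable.*

*(b) If Assumption 2 holds and $\log q=o(p^2)$, there is a test that detects $\rho=\gamma Kp$ for every fixed $\gamma>0$. It does not use the laws of the $z_i$.*

The proof is in Appendix F. There are three consequences for (1.1).

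- For $K=1$, under Assumptions 3 and 4 and $\log q=o(p^2)$, the optimal order of $\|\Sigma_\perp\|_F^2$ is $\sqrt{\log q}$. This follows from Lemma 2.1 and Theorems 2.5(a) and 2.6(a).
- For $K\ge\sqrt q$, the order $\sqrt q$ cannot be improved.
- One outlier with $\|\Sigma_\perp\|_F^2\ge\gamma p$ is detectable for every $\gamma>0$, and for all laws in Assumption 2, exactly when $\log q=o(p^2)$. For necessity, apply part (a) along a subsequence.

Unlike [13], we take equal sample sizes and impose the lower bounds on the eigenvalues of $\Sigma_i^\circ$ and on $\lambda_d(G)$ in (2.1).

## Appendix A: Auxiliary Lemmas

We argue along arbitrary sequences of parameters, which gives uniformity. "With high probability" means with probability tending to one.

Since $D$ is the Bregman divergence of $-\log\det$,
$$D(S,B)=D(S,\Sigma)+D(\Sigma,B)+\operatorname{tr}\{(B^{-1}-\Sigma^{-1})(S-\Sigma)\}. \tag{A.1}$$
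If the eigenvalues of $\Sigma$ and $B$ lie in $[\lambda_-,\lambda_+]$, bounding the Hessian gives
$$\frac{\|\Sigma-B\|_F^2}{2\lambda_+^2}\le D(\Sigma,B)\le\frac{\|\Sigma-B\|_F^2}{2\lambda_-^2}. \tag{A.2}$$

For real $m>p-1$ and $W\sim P_m$, the density of $B^{1/2}WB^{1/2}$ with respect to $(\det S)^{-(p+1)/2}dS$ is
$$f_{m,B}(S)=\frac{(m/2e)^{mp/2}}{\Gamma_p(m/2)}\exp\Big\{-\frac m2D(S,B)\Big\}. \tag{A.3}$$
Thus $(P_m)$ is an exponential family in $m$. Write $Y=Y(S)=D(S,I)-\mu(n)$ and $\Lambda(\theta)=\log\mathbb E_{P_n}e^{\theta Y}$. For $m=n-2\theta$,
$$\frac{dP_m}{dP_n}=e^{\theta Y-\Lambda(\theta)},\qquad \Lambda(\theta)=\frac12\int_m^n\{\mu(t)-\mu(n)\}\,dt. \tag{A.4}$$
Under $P_m$, the variable $Y$ has mean $\Lambda'(\theta)$ and variance $\Lambda''(\theta)$.

Lemmas A.1 and A.2 assume $p/n\to c<1$, so they also hold with $n'$ in place of $n$.

**Lemma A.1.**

*(a) If $\theta=o(p)$, then $\Lambda''(\theta)\to\sigma^2$, $\Lambda'(\theta)\sim\sigma^2\theta$ and $\Lambda(\theta)\sim\sigma^2\theta^2/2$. Also, $\Lambda''(\theta)$ is $O(1)$ for $3p/2\le m\le n$, and $O(\log p)$ for $p\le m\le n$.*

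*(b) Let $\liminf y/p>0$. Define $u$ by $h(u)=\min\{1,h(1/c)+y/p\}$, and take $m=\lceil pu\rceil$. Then*
$$\Lambda'(\theta)=\min(y,p\gamma_c)+o(p),\qquad \theta y-\Lambda(\theta)\sim p^2\Psi_c(y/p),$$
*and the last quantity has order $py$.*

*Proof.* Let $\psi$ be the digamma function. Differentiating the normalizing constant in (A.3) gives
$$\mu(m)=p\log\frac m2-\sum_{k=0}^{p-1}\psi\Big(\frac{m-k}2\Big),\qquad \Lambda''(\theta)=\sum_{k=0}^{p-1}\psi'\Big(\frac{m-k}2\Big)-\frac{2p}m.$$
For $x\ge1/2$ we have $\psi(x)=\log x+O(1/x)$ and $\psi'(x)=1/x+O(1/x^2)$. This proves (a). It also gives $\mu(m)=ph(m/p)+O(\log p)$ on $[p,n]$, because $h(u)=-\int_0^1\log(1-t/u)\,dt$.

The first claim in (b) follows, since $\Lambda'(\theta)=\mu(m)-\mu(n)$. By (A.4),
$$\theta y-\Lambda(\theta)=\frac{p^2}2\int_u^{1/c}\{y/p+h(1/c)-h(v)\}\,dv+o(py).$$
The main term is $p^2\Psi_c(y/p)$. Finally, $\Psi_c(\gamma)$ has order $\gamma$ when $\gamma$ is bounded away from zero. ∎

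**Lemma A.2.** *Let $\pi(y)=P_n(Y>y)$ and $q\to\infty$.*

*(a) For fixed $\varepsilon>0$, $\pi((1+\varepsilon)r)\le q^{-1-\varepsilon+o(1)}$.*

*(b) If $\log q=o(p^2)$, then $\pi(xr)=q^{-x^2+o(1)}$ for fixed $x>0$.*

*(c) For all $y$ and all $t>0$, $\pi(y)-\pi(y+t)\le Ct\sqrt{\pi(y)}$.*

*Proof.* If $\log q=o(p^2)$, Lemma A.1(a) gives $\Lambda(\lambda r^{-1}\log q)/\log q\to\lambda^2/4$ for every real $\lambda$. By the Gärtner–Ellis theorem [4, Theorem 2.3.6], $Y/r$ satisfies a large deviation principle with speed $\log q$ and rate $x^2$. This proves (b), and also (a) in this regime.

By passing to subsequences, it remains to prove (a) when $\liminf p^{-2}\log q>0$. Chernoff's bound and Lemma A.1(b) then give $\log\pi(y)\le-(1+o(1))p^2\Psi_c(y/p)$ for $y=(1+\varepsilon)r$. By convexity, $p^2\Psi_c(y/p)\ge(1+\varepsilon)\log q$.

For (c), Bartlett's decomposition gives $Y=Y'+V/n$. Here $V\sim\chi^2_\nu$, with $\nu=p(p-1)/2$, collects the off-diagonal Cholesky entries and is independent of $Y'$. The density $g$ of $V/n$ has Fisher information $\int(g')^2/g=n^2/\{2(\nu-4)\}\le C$. The density of $Y$ at $y$ is
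$$\mathbb Eg(y-Y')=-\mathbb E\big[1\{Y>y\}(g'/g)(V/n)\big]\le C\sqrt{\pi(y)}.$$
Integrate this bound over $[y,y+t]$. ∎

**Lemma A.3.** *Let $\widetilde S_i$ be independent Gaussian sample covariance matrices of size $n_0\le Cp$, with $\|\Sigma_i\|\le\bar\kappa$. Put $F=\sum_iw_i(\widetilde S_i-\Sigma_i)$. For deterministic $w$ and $M$, and $t>0$, each of the following holds with probability at least $1-2e^{-t}$:*
$$|\operatorname{tr}(MF)|\le C|w|\big(\|M\|_F\sqrt{t/n_0}+\|M\|t/n_0\big),\qquad \|F\|\le C|w|(p+t)/n_0.$$

*Proof.* The Hanson–Wright inequality [15] states that, for a standard Gaussian vector $g$,
$$|g^THg-\operatorname{tr}H|\le C(\|H\|_F\sqrt t+\|H\|t)$$
with probability at least $1-2e^{-t}$. Take $H$ block diagonal, with $n_0$ blocks $w_i\Sigma_i^{1/2}M\Sigma_i^{1/2}/n_0$ for each $i$. For the second bound, apply the first to $M=vv^T$, with $v$ ranging over a $1/4$-net of the sphere of size at most $9^p$. ∎

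**Lemma A.4.** *Suppose that Assumptions 1 and 2 and the null hold. Construct $U$ as in Step 1 from batches of any size $n_0\to\infty$ with $n_0\le n$. With high probability, every $\Sigma_j$ equals $B(w_j^*)$ for some $w_j^*\in U$ with $|w_j^*|\le R_0(2q)^{-1/2}$.*

*Proof.* The bound $\operatorname{Var}(z^TMz)\le C\|M\|_F^2$, used conditionally on each of the two samples in turn, gives $\operatorname{Var}(\widetilde G_{ij})\le C/n_0^2$ for $i\ne j$. Thus
$$\mathbb E\|\widetilde G-G\|_F^2\le Cq+Cq^2/n_0^2=o(q^2).$$
By Weyl's inequality, with high probability all $w\in U$ satisfy
$$\|B(w)\|_F^2/p=w^TGw\ge(\eta q-2\|\widetilde G-G\|)|w|^2\ge\eta q|w|^2/2.$$
So $B$ maps $U$ bijectively onto $\mathcal H_0$. Now use $\|\Sigma_j\|_F^2\le\kappa^2p$. ∎

## Appendix B: Proof of Lemma 2.1

Write $B\in\mathcal H_0$ as $\sum_iw_i\Sigma_i^\circ$, with $w$ in the range of the Gram matrix of $\Sigma^\circ$. Then $\|B\|_F^2\ge\eta pq|w|^2$ and $\|B\|\le\kappa\sqrt q\,|w|$. Hence
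$$\|B\|\le C_1\|B\|_F/\sqrt p,\qquad C_1=\kappa/\sqrt\eta\ge1.$$
Applied to the projection of $\Sigma$ on $\mathcal H_0$, this gives $\|\Sigma_\perp\|\le(1+C_1)\bar\kappa$.

Now let $B\in\mathcal H_0$ be positive definite. If $\|B\|\le2C_1\bar\kappa$, then (A.2) gives $\|\Sigma_\perp\|_F^2\le\|\Sigma-B\|_F^2\le CD(\Sigma,B)$. Otherwise $\|\Sigma-B\|_F\ge\sqrt p\,\|B\|/(2C_1)$, and (A.2) gives $D(\Sigma,B)\ge p/(8C_1^2)$. This suffices, because $\|\Sigma_\perp\|_F^2\le\bar\kappa^2p$. ∎

## Appendix C: Proof of Theorem 2.3

An outlier in group $j$ will be $(\Sigma_j^\circ)^{1/2}\Gamma(\Sigma_j^\circ)^{1/2}$ for a random matrix $\Gamma$. After whitening by $\Sigma_j^\circ$, its sample covariance matrix is $S=\Gamma^{1/2}W\Gamma^{1/2}$, where $W\sim P_n$ is independent of $\Gamma$. Let $Q$ be the law of $S$, and put $L=dQ/dP_n$.

By congruence invariance, the distance of the outlier is
$$\delta=\inf\{D(\Gamma,B):B\in\mathcal H,\ B\succ0\},\qquad \mathcal H=(\Sigma_j^\circ)^{-1/2}\mathcal H_0(\Sigma_j^\circ)^{-1/2}.$$
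The space $\mathcal H$ has dimension $d$ and contains $I$.

**Lemma C.1.** *Let $y\to\infty$ and $p\le m\le n$. Suppose that under $Q$,*
$$Y(S)=(1+o_P(1))y,\qquad \log_+\frac{dQ}{dP_m}(S)=o_P(py).$$
*Then $\delta\ge(1-o_P(1))y$, uniformly in $\mathcal H$.*

*Proof.* Put $R=p+2y$. With high probability $D(S,I)\le R$. Whenever $D(A,B)\le R$, the eigenvalues of $B^{-1}A$ lie in $[e^{-2R},e^{2R}]$. Therefore every $B\in\mathcal H$ with $D(S,B)\le D(S,I)$ lies in the deterministic convex set
$$\mathcal B=\{B\in\mathcal H:e^{-4R}I\preceq B\preceq e^{4R}I\}.$$
On $\mathcal B$, the map $D(S,\cdot)$ has gradient $B^{-1}-B^{-1}SB^{-1}$, so it is $e^{11R}$-Lipschitz in operator norm. Take an $e^{-11R}$-net of $\mathcal B$ with at most $e^{16dR}$ points.

Let $g$ be the density of $Q$. Since $\mathbb E_Q(f_{m,B}/g)\le1$, Markov's inequality shows that with high probability $f_{m,B}(S)\le e^{17dR}g(S)$ at every point of the net. Divide by $f_{m,I}(S)$ and use (A.3) to obtain
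$$\inf_{B\in\mathcal H,\,B\succ0}D(S,B)\ge D(S,I)-1-\frac2m\Big\{17dR+\log_+\frac{dQ}{dP_m}(S)\Big\}=\mu(n)+(1-o_P(1))y. \tag{C.1}$$

Given $\Gamma$, choose $B_*\in\mathcal H$ with $D(\Gamma,B_*)\le\delta+1$, and put $M=\Gamma^{1/2}B_*^{-1}\Gamma^{1/2}-I$. By (A.1),
$$D(S,B_*)=D(W,I)+D(\Gamma,B_*)+\operatorname{tr}\{M(W-I)\}.$$
The first term is $\mu(n)+O_P(1)$. The last has conditional mean zero and variance $2\|M\|_F^2/n$.

With $\phi=\lambda-1-\log\lambda$ we have $(\lambda-1)^2\le C(\phi+\phi^2)$, so $\|M\|_F\le C(\delta+2)$. Hence $D(S,B_*)\le\mu(n)+O_P(1)+(1+o_P(1))(\delta+2)$. Comparing this with (C.1) proves the lemma. ∎

**Lemma C.2.** *Let $y\to\infty$, with either $y=o(p)$ or $\liminf y/p>0$. There is a random matrix $0\prec\Gamma\preceq(n/p)I$ such that $\delta\ge(1-o_P(1))y$ and, under $Q$,*
$$\log L\le(1+o_P(1))p^2\Psi_c(y/p).$$
*If $y=o(p)$, one can take $Q=P_{n-2\theta}$ with $\theta\sim y/\sigma^2$.*

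*Proof.* If $y=o(p)$, take $\Gamma=J_m$ with $m=n-\lfloor2y/\sigma^2\rfloor$. If $\liminf y/p>0$ and $y\le p\gamma_c$, take $\Gamma=J_m$ with $m$ as in Lemma A.1(b). In both cases $Q=P_m$ by Lemma 2.2, and $Y=(1+o_P(1))y$ by Lemma A.1. Lemma C.1 and (A.4) give the claims.

Suppose now that $y>p\gamma_c$. Let $g\sim\mathcal N(0,I)$ be independent of $J_p$, and put
$$t=e^{y-p\gamma_c},\qquad F=(I+tgg^T)^{-1},\qquad \Gamma=F^{1/2}J_pF^{1/2}.$$
By Lemma 2.2, $Q$ is the law of $S=F^{1/2}W'F^{1/2}$, with $W'\sim P_p$ independent of $g$. Here
$$\operatorname{tr}S=\operatorname{tr}W'+O_P(1),\qquad \log\det S=\log\det W'-\log(1+t|g|^2).$$
Therefore $Y(S)=p\gamma_c+\log t+o_P(p)=(1+o_P(1))y$.

Next, by (A.3),
$$\frac{dQ}{dP_p}(S)=\mathbb E_{\tilde g}\Big[(1+t|\tilde g|^2)^{p/2}e^{-pt\,\tilde g^TS\tilde g/2}\Big]\le(Cpt)^{p/2}\det(I+ptS)^{-1/2},$$
where $\tilde g$ is an independent standard Gaussian vector. For the inequality, absorb the exponential into the Gaussian density. The new covariance is at most $I$, while $t\ge1$ and $\mathbb E(1+\chi_p^2)^{p/2}\le(Cp)^{p/2}$.

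The matrices $S$ and $W'$ have the same compression $W''$ to $g^\perp$. By interlacing, $\det(I+ptS)\ge t^{p-1}\det(pW'')$. The last determinant is a product of independent variables $\chi^2_2,\dots,\chi^2_p$, so it exceeds one with high probability. Consequently
$$\log\frac{dQ}{dP_p}(S)\le\tfrac12\log t+O(p\log p)=o(py).$$
Lemma C.1 now applies with $m=p$. The bound on $\log L$ follows from (A.4) and Lemma A.1(b). ∎

To place the outliers, take $K'\le K$ disjoint blocks of $\lfloor q/K'\rfloor$ groups. In each block choose one group uniformly, and give it an independent copy of $\Gamma$.

**Lemma C.3.** *Suppose that for some $\tau\in(0,\infty]$,*
$$K'Q(L>\tau)\to0,\qquad K'^2q^{-1}\,\mathbb E_{P_n}[L^2;L\le\tau]\to0. \tag{C.2}$$
*Then the total variation distance between the resulting mixture and the law under $\Sigma^\circ$ tends to zero.*

*Proof.* The likelihood ratio is the product over blocks of the averages of $L$ within a block. Replacing $L$ by $L1\{L\le\tau\}$ gives a smaller variable. Its mean is $\{1-Q(L>\tau)\}^{K'}\to1$, and its second moment is at most
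$$\big\{1+\mathbb E_{P_n}[L^2;L\le\tau]/\lfloor q/K'\rfloor\big\}^{K'}\to1.$$
It therefore tends to one in $L^1$. So does the likelihood ratio, which is larger and has mean one. ∎

*Proof of Theorem 2.3.* Take $K'=K$ and $\Gamma$ from Lemma C.2. The outliers have norm at most $\kappa n/p\le\bar\kappa$. Markov's inequality, applied to the fraction of blocks whose outlier is too close, shows that their total distance is at least $(1-o_P(1))Ky$. For the choices of $y$ below, the prior thus lies in $\Theta_1$ with high probability. It remains to verify (C.2).

(a) Take $y=(1-\varepsilon/2)r$, passing to subsequences so that Lemma C.2 applies. By convexity, $p^2\Psi_c(y/p)\le(1-\varepsilon/2)\log q$. For $\tau=q^{1-\varepsilon/4}$ we get $Q(L>\tau)\to0$ and $\mathbb E_{P_n}[L^2;L\le\tau]\le\tau=o(q)$.

(b) Take $y=br$ with $b=(1-\varepsilon/2)b(\beta)$. Then $\theta r\sim2b\log q$ and $\Lambda(\theta)\sim b^2\log q$.

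If $b\le1/2$, then $b^2<\beta-1/2$. Since $\mathbb E_{P_n}L^2=e^{\Lambda(2\theta)-2\Lambda(\theta)}=q^{2b^2+o(1)}$, condition (C.2) holds with $\tau=\infty$.

If $b>1/2$, then $(1-b)^2>1-\beta$. Choose $\tau$ so that $\{L\le\tau\}=\{Y\le r\}$. Put $\theta_1=r/\sigma^2$, which eventually lies in $(\theta,2\theta)$. Then
$$Q(Y>r)\le e^{\Lambda(\theta_1)-\Lambda(\theta)-(\theta_1-\theta)r}=q^{-(1-b)^2+o(1)},$$
$$\mathbb E_{P_n}[L^2;Y\le r]\le e^{(2\theta-\theta_1)r+\Lambda(\theta_1)-2\Lambda(\theta)}=q^{1-2(1-b)^2+o(1)}.$$
Again (C.2) holds. ∎

## Appendix D: Proof of Theorem 2.4

Assumption 4 gives $\ell=q^{o(1)}$, so $\omega=o(r)$. The grid $\mathcal W_0$ has at most $Cp^{4d}$ points, and $\|B(w)\|\le\bar\kappa R_0$ on it.

**Lemma D.1.** *Under the null or the alternative, the following hold with high probability, simultaneously for all $j\in[q]$ and $w\in\mathcal W$:*
$$B(w)\succeq I/(3\kappa),\qquad |\widehat D_j(w)-D(S_j,B(w))|\le C\ell^3q^{-1/2}.$$

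*Proof.* Condition on batch $-1$, which fixes the grid. By Lemma A.3 and a union bound, with high probability
$$\max_{w\in\mathcal W_0}\max_{0\le s\le s_0}\|\widehat B_s(w)-B(w)\|\le\xi:=Cq^{-1/2}\log^2p,\qquad \max_j\|S_j\|\le C(1+\ell/p). \tag{D.1}$$
Since $\xi\to0$, the first claim follows.

Fix $w\in\mathcal W$, and write $B=B(w)$ and $E=I-AB$. On (D.1), the matrices $E$ and $E_s$ have norm at most $4\kappa\xi\le1/8$. Expanding $B^{-1}=(I-E)^{-1}A$ and $\log\det(I-E)$ gives
$$D(S_j,B)=D(S_j,\widehat B_0)+\sum_{k\ge1}\operatorname{tr}\{E^k(AS_j-I/k)\}.$$
The terms with $k>s_0$ contribute at most $Cp(4\kappa\xi)^{s_0+1}\ell\le C\xi\ell$.

For the other terms, use
$$E_1\cdots E_k-E^k=\sum_{s\le k}E^{s-1}(E_s-E)E_{s+1}\cdots E_k,\qquad E_s-E=A(B-\widehat B_s).$$
The difference between (2.4) and the truncated series is then $\sum_{s=1}^{s_0}\operatorname{tr}\{(B-\widehat B_s)M_s\}$, where
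$$M_s=\sum_{k=s}^{s_0}E_{s+1}\cdots E_k(AS_j-I/k)E^{s-1}A.$$

The matrix $M_s$ does not involve batch $s$. Apply Lemma A.3 to that batch, conditionally on all other data, with $t=C\ell$. A union bound over $j$, $s$ and $w$ gives, with high probability,
$$|\operatorname{tr}\{(B-\widehat B_s)M_s\}|\le Cq^{-1/2}\|M_s\|\big(\sqrt{p\ell/n_0}+\ell/n_0\big)\le Cq^{-1/2}\ell^2\|M_s\|.$$
On (D.1) we have $\|M_s\|\le C8^{-s}\ell$. Summing over $s$ proves the lemma. ∎

*Proof of Theorem 2.4.* Round the vector $w_j^*$ of Lemma A.4 to a grid point $w_j\in\mathcal W_0$. Then $\|B(w_j)-\Sigma_j\|\le Cp^{-4}$. On (D.1), it follows that $w_j\in\mathcal W$ and
$$|D(S_j,B(w_j))-D(S_j,\Sigma_j)|\le Cp^{-3}(1+\ell/p).$$
Together with Lemma D.1, this gives $T_j\le Y_j+\omega$ for all $j$.

Hence $N_k\le\#\{j:Y_j>y_k\}$, which is binomial with mean $qe^{-k}$. By Chebyshev's inequality and a union bound over $k$, the size is at most $2/\log q+o(1)$. ∎

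## Appendix E: Proof of Theorem 2.5

Write $\delta_j=\delta(\Sigma_j)$ and $\Delta=\sum_j\delta_j$. We may assume that $\varepsilon$ is small. Fix $\alpha>0$ much smaller than $\varepsilon$.

**A lower bound for $T_j$.** Let $w\in\mathcal W_0$ be such that $B=B(w)\succeq I/(3\kappa)$. Let $B'$ be the projection of $B$ on $\mathcal H_0$. Then $B-B'=\sum_iw_i\Sigma_{\perp,i}$ has at most $K$ nonzero terms. Lemma 2.1 and the Cauchy–Schwarz inequality give
$$\|B-B'\|\le C\sqrt{K/q}\to0,\qquad \|B-B'\|_F^2\le C\Delta/q.$$
In particular $B'\succeq I/(4\kappa)$. By (A.1) and (A.2),
$$\delta_j\le D(\Sigma_j,B')\le D(\Sigma_j,B)+C\Delta/q+C\{D(\Sigma_j,B)\Delta/q\}^{1/2}.$$
Thus $D(\Sigma_j,B)\ge(1-\alpha)\delta_j-C_\alpha\Delta/q$.

The matrix $M=\Sigma_j^{1/2}B^{-1}\Sigma_j^{1/2}-I$ has bounded norm, so $\|M\|_F^2\le CD(\Sigma_j,B)$ by (A.2). Use (A.1), and apply Lemma A.3 to $\Sigma_j^{-1/2}S_j\Sigma_j^{-1/2}$, which is independent of the grid. With probability at least $1-Cp^{4d}e^{-t}$, all such $w$ satisfy
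$$D(S_j,B)\ge D(S_j,\Sigma_j)+(1-\alpha)D(\Sigma_j,B)-C_\alpha t/p.$$
On this event and that of Lemma D.1,
$$T_j\ge Y_j+\{(1-2\alpha)\delta_j-C_\alpha\Delta/q\}_+-C_\alpha t/p-\omega. \tag{E.1}$$

**Part (a).** We show that the test rejects with high probability whenever $\max_j\delta_j\ge(1+\varepsilon)r$. Let $j$ attain the maximum, so that $\Delta/q\le K\delta_j/q=o(\delta_j)$. Take $t=C\log p$ in (E.1). Since $Y_j=O_P(1)$, we get $T_j\ge(1+\varepsilon/2)r$ with high probability.

For $k_*=\lceil\log q+3\log\log q\rceil$, Lemma A.2(a) gives $y_{k_*}\le(1+o(1))r$. Hence $N_{k_*}\ge1$, while the right side of (2.5) at $k_*$ tends to zero.

**Part (b).** Put $b=b(\beta)$. By the argument for (a), we may assume that $\beta<1$ and $\max_j\delta_j\le2r$. Then $\Delta/q=o(r)$, and the set
$$\mathcal J=\{j:\delta_j\ge(1+\varepsilon/2)br\}$$
has at least $\varepsilon bK/4$ elements.

With $t=C\ell$, inequality (E.1) holds for all $j$ at once with high probability. Since $\log q=o(p^2)$, we have $\ell/p=o(r)$. Put $b'=(1+\varepsilon/4)b$ and $\omega'=2\omega+C_\alpha\ell/p$. Then
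$$T_j-\omega\ge Y_j+b'r\quad(j\in\mathcal J),\qquad T_j-\omega\ge Y_j-\omega'\quad(j\in[q]).$$

If $\beta\ge3/4$, consider the number of $j\in\mathcal J$ with $Y_j>y_{k_*}-b'r$. By Lemma A.2(b), it is binomial with mean at least $q^{1-\beta-(1-b')^2+o(1)}\to\infty$. Again $N_{k_*}\ge1$ with high probability.

If $\beta<3/4$ and $q\le p^2$, take $k=\lfloor4b^2\log q\rfloor$. Then $y_k\sim2br$ and $\omega'\le q^{-1/2+o(1)}$. Since $1-\beta=1/2-b^2$, the groups in $\mathcal J$ contribute to $N_k$, with high probability, at least
$$q^{1-\beta-(2b-b')^2+o(1)}=q^{1/2-2b^2+\zeta+o(1)},\qquad \zeta=b^2-(2b-b')^2>0.$$
By Lemma A.2(c), Chebyshev's inequality and $K\le\sqrt q$, the unchanged groups contribute, with high probability, at least
$$(q-K)(e^{-k}-C\omega'e^{-k/2})-(qe^{-k})^{1/2}\log q\ge qe^{-k}-q^{1/2-2b^2+o(1)}.$$
The threshold in (2.5) is $qe^{-k}+q^{1/2-2b^2+o(1)}$, so the test rejects. ∎

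## Appendix F: Proof of Theorem 2.6

### F.1. Part (a)

A test may ignore observations, so it suffices to prove the claim with $n$ replaced by $\max(n,2p)$. Take $\Gamma=J_m$ with $m=n-k$, where $k\to\infty$ and $k\le p/4$. Then $\Gamma\preceq2I$. By (A.4) and Lemma A.1(a),
$$\mathbb E_{P_n}L^2\le e^{\Lambda(k)}\le e^{Ck^2}.$$

Since $\mathbb E(S\mid\Gamma)=\Gamma$ and $S\sim P_m$, Jensen's inequality gives
$$\mathbb E\big[\operatorname{tr}\{M(\Gamma-I)\}\big]^2\le2\|M\|_F^2/m$$
for symmetric $M$. Hence $\operatorname{tr}(\Gamma-I)=O_P(1)$, and the projection of $\Gamma-I$ on $\mathcal H$ has Frobenius norm $o_P(1)$.

At least $p-k$ eigenvalues of $\Gamma-I$ equal $k/m$. The other $k$ therefore sum to $-(p-k)k/m+O_P(1)$. By the Cauchy–Schwarz inequality, $\|\Gamma-I\|_F^2\ge k/C$ with high probability. Since $I\in\mathcal H$ and $\Sigma_j^\circ\succeq I/\kappa$, each outlier has $\|\Sigma_{\perp,j}\|_F^2\ge k/C$ with high probability.

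Now apply Lemma C.3 with $\tau=\infty$. For the first claim, take $K'=1$ and $k=\lfloor\alpha\min(\sqrt{\log q},p)\rfloor$ with $\alpha$ a small constant. For the second, take $K'=\lceil\rho\rceil$ and let $k\to\infty$ so slowly that $K'^2e^{Ck^2}/q\to0$. ∎

### F.2. Part (b)

We use two published results.

- A convex $1$-Lipschitz function of independent variables in $[-T,T]$ differs from its median by more than $t$ with probability at most $4e^{-t^2/(16T^2)}$ [16].
- Let $Z$ be a $p\times n_1$ matrix of independent centred entries with bounded fourth moments, where $n_1\le Cp$. Then $\mathbb E\|Z\|\le C\sqrt p$ [11].

**The test.** Put
$$n_1=\lfloor n/3\rfloor,\qquad c_1=p/n_1,\qquad \epsilon=(q^{-1}+p^{-2}\log q)^{1/20}\to0.$$
Split each sample into three batches of size $n_1$. The first gives $U$ as in Step 1, and the ball $\mathcal W_1=\{w\in U:|w|\le R_0q^{-1/2}\}$. The second gives the linear estimator $\widehat B(w)$ of $B(w)$. The third gives data matrices $X_j=\Sigma_j^{1/2}Z_j$.

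Obtain $\check B(w)$ by clipping the eigenvalues of $\widehat B(w)$ to $[1/\kappa,\kappa]$. This is the Frobenius projection on a convex set, and $B\mapsto B^{-1/2}$ is Frobenius-Lipschitz on that set. Let $[M]$ denote $M$ with its entries clipped to $[-\epsilon^{-2},\epsilon^{-2}]$. Define
$$V_j(w)=n_1^{-1/2}\big[\check B(w)^{-1/2}X_j\big],\qquad \mathcal C=\{V:\operatorname{tr}(VV^T)^2\le p(1+c_1+\epsilon)\}.$$
The set $\mathcal C$ is a Schatten-4 ball, so it is convex. Group $j$ *passes* if some $w\in\mathcal W_1$ satisfies
$$\|\widehat B(w)-\check B(w)\|_F\le\epsilon\sqrt p,\qquad \|V_j(w)\|_F^2\ge(1-\epsilon)p,\qquad \operatorname{dist}_F(V_j(w),\mathcal C)\le\epsilon\sqrt p. \tag{F.1}$$
We reject if some group does not pass.

**Two moment bounds.** For each unit basis vector $u_l$ of $U$, we have $\mathbb E\|\widehat B(u_l)-B(u_l)\|_F^2\le Cp$. So with high probability
$$\|\widehat B(w)-B(w)\|_F^2\le pq^{1/4}|w|^2\quad\text{for all }w\in U. \tag{F.2}$$
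We condition on the first two batches and assume (F.2).

For deterministic $A$ of bounded norm, put $V=AZ_j/\sqrt{n_1}$ and $m_k=\operatorname{tr}(AA^T)^k/p$. Then
$$\|V\|_F^2=pm_1+O_P(1),\qquad \operatorname{tr}(VV^T)^2=p(m_2+c_1m_1^2)+O_P(\sqrt p). \tag{F.3}$$
The first relation follows from the variance bound for quadratic forms.

For the second, write the trace as $n_1^{-2}\sum_{a,b}(z_a^TA^TAz_b)^2$, summing over columns of $Z_j$. Its mean is $p(m_2+c_1m_1^2)+O(1)$. The diagonal summands are independent with second moments $O(p^4)$. The off-diagonal summands have second moments $O(p^2)$ and form $O(p^3)$ dependent pairs. The variance is thus $O(p)$.

**Size.** Take $w=w_j^*$ from Lemma A.4. The first condition in (F.1) holds by (F.2). Moreover,
$$\check B(w)^{-1/2}X_j=Z_j+F_jZ_j,\qquad \|F_j\|_F^2\le Cpq^{-3/4}.$$
We have $\mathbb E\|F_jZ_j\|_F^4\le Cn_1^2\|F_j\|_F^4$. Put $V_j^0=[Z_j]/\sqrt{n_1}$. Since clipping is a contraction, Markov's inequality and a union bound give, with probability $1-O(q^{-1/4})$,
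$$\max_j\|V_j(w_j^*)-V_j^0\|_F\le q^{-1/16}\sqrt p=o(\epsilon\sqrt p). \tag{F.4}$$

An entry $z$ satisfies $\mathbb E(z^2;|z|>\epsilon^{-2})\le C\epsilon^4$. Hoeffding's inequality therefore gives
$$\mathbb P\{\|V_j^0\|_F^2<(1-\epsilon/2)p\}\le e^{-\epsilon^{10}p^2/C}.$$
The same truncation bound and (F.3) with $A=I$ show that the median of $\operatorname{dist}_F(V_j^0,\mathcal C)$ is at most $\epsilon\sqrt p/4$. This distance is a convex $n_1^{-1/2}$-Lipschitz function of the clipped entries. By [16], it exceeds $\epsilon\sqrt p/2$ with probability at most $4e^{-\epsilon^6p^2/C}$.

Finally, $\epsilon^{10}p^2\ge p\sqrt{\log q}\gg\log q$. A union bound and (F.4) show that all groups pass with high probability.

**Power.** Some group $j$ has $\|\Sigma_{\perp,j}\|_F^2\ge\gamma p$. Put
$$V'(w)=\check B(w)^{-1/2}X_j/\sqrt{n_1},\qquad \Omega(w)=\check B(w)^{-1/2}\Sigma_j\check B(w)^{-1/2},\qquad m_k=\operatorname{tr}\Omega(w)^k/p.$$
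Consider the three quantities
$$p^{-1/2}\|V_j-V'\|_F,\qquad p^{-1}\|V'\|_F^2-m_1,\qquad p^{-1}\operatorname{tr}(V'V'^T)^2-m_2-c_1m_1^2.$$
For each $w$ they are $o_P(1)$. For the first, this is because the entries of $\check B(w)^{-1/2}X_j$ have bounded fourth moments. For the others, use (F.3).

By (F.2) and $\|Z_j\|=O_P(\sqrt p)$, all three are Lipschitz in $\sqrt q\,w$ with constant $O_P(1)$. This vector ranges over a $d$-dimensional ball of fixed radius. A finite net therefore shows that all three are $o_P(1)$ uniformly on $\mathcal W_1$.

Suppose that $w$ satisfies (F.1). Then $m_1\ge1-o_P(1)$, and $V'$ is within $o_P(\sqrt p)$ of $\mathcal C$. The convex function $V\mapsto\operatorname{tr}(VV^T)^2$ has gradient $4V'V'^TV'$ at $V'$, whose Frobenius norm is $O_P(\sqrt p)$. Hence $m_2+c_1m_1^2\le1+c_1+o_P(1)$, and
$$p^{-1}\|\Omega(w)-I\|_F^2=m_2-2m_1+1=o_P(1).$$

It follows that $\Sigma_j$ is within $o_P(\sqrt p)$ of $\check B(w)$. By (F.1) and (F.2), it is also within $o_P(\sqrt p)$ of $B(w)$. The distance from $B(w)$ to $\mathcal H_0$ is at most $C\sqrt{Kp/q}=o(\sqrt p)$. With high probability this contradicts $\|\Sigma_{\perp,j}\|_F^2\ge\gamma p$, so group $j$ does not pass. ∎
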